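\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,natbib,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}

\title{Generalized Topic Modeling from Short Documents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum and Haghtalab showed how to learn a predictor of topic mixtures from unlabeled documents, with no anchor words and no parametric prior, provided that some documents are nearly pure and free of noise. A noise-free document is, in effect, an infinitely long one. We determine how long the documents really have to be, and how many are needed at each length.

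In our model every paragraph is noisy, and the noise has an unknown distribution that may depend on the preceding text. Suppose that each of $k$ topics has weight at least $1-\eps$ in a $\xi$ fraction of the documents, and let $t=\ln(1/\xi)/\sqrt{\eps}$. We show that $\Theta(t)$ paragraphs per document are necessary and sufficient for learning to accuracy $O(\eps)$. With $N\ge 10t$ paragraphs at noise level $\kappa$, the number of documents needed is
\[
\exp\Big(\Theta\big(\ln(1/\xi)+t\ln\big(1+(\kappa^2t/N)^{1/3}\big)\big)\Big)
\]
up to polynomial factors, and our algorithm runs in time polynomial in its sample size. In particular, standard topic models with bounded $\ell_1$ condition number and $\xi\ge1/\poly(k)$ can be learned to constant accuracy in polynomial time from documents of $O(\log k)$ words. We also show that the condition number cannot be replaced by separation of each topic from the others. Under that weaker assumption polynomially many documents still suffice, but statistical query algorithms need superpolynomial resources at every length $k^{o(1)}$.
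\end{abstract}

\section{Introduction}

A topic model explains each document by a vector $w$ of mixture weights over $k$ topics. The best-known algorithms with provable guarantees work with very short documents, but they rely on special structure. Either every topic has a word of its own \citep{AGM12,AGH13}, or $w$ comes from a known family such as the Dirichlet \citep{AFH12}.

\citet{BH16} proposed a different starting point. They regard a document as a sequence of correlated paragraphs, and aim to learn linear predictors of $w$ without learning how paragraphs are written. Their only assumption on the distribution of $w$ is that every topic has some nearly pure documents. In return, they require that in a fraction of the documents the predictors return $w$ \emph{exactly}. In the standard topic model this corresponds to documents of infinite length. They point out that their method does not handle very short documents, and they ask what can be learned when every document is noisy.

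The difficulty is that a short pure document looks much like a mixed document with unusual noise, and mixed documents may be far more common. Other approaches based on nearly pure documents deal with this through further assumptions. \citet{BBK14} require catchwords for every topic and a dominant topic in every document. \citet{BK20} and \citet{BKK23} require the noise of a document to be polynomially small in $k$, which in general means documents of length polynomial in $k$. For an arbitrary distribution of $w$, the method of \citet{LRSS15} uses documents of length $\poly(k)$ and a sample exponential in $k$. Criteria based on volume give identifiability under weaker geometric conditions, but lead to nonconvex problems \citep{HFS16,CHYL21}.

We show that nearly pure documents suffice, at logarithmic length. Theorem~\ref{thm:main} gives an algorithm for a model that includes the standard one and allows correlated paragraphs, unknown noise, and features that have nothing to do with the topics. Theorem~\ref{thm:lower} shows that its document length is optimal up to a constant factor, and that at every length the exponent in its sample size is optimal as well. Theorem~\ref{thm:sq} shows that the natural weakening of our conditioning assumption opens a gap between statistical and computational complexity. To our knowledge, Theorem~\ref{thm:main} gives the first polynomial-time algorithm that learns general well-conditioned topics from documents of $O(\log k)$ words when only near purity is assumed about $w$.

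The algorithm has two ingredients. The first reweights the corpus by a Chebyshev-type polynomial, which lets us optimize linear functions over the simplex of topics without identifying any pure document. At logarithmic length the error of this optimization is a constant, and Theorem~\ref{thm:lower} shows that it has to be. The second ingredient recovers a simplex from such a crude oracle, with no loss depending on $k$. It maintains points near disjoint \emph{faces} of the simplex and gains one face per round. All points are recomputed in every round, so errors do not accumulate.

Several ideas come from earlier work. Treating a corpus as an optimization oracle, and querying a direction orthogonal to the points found so far, is due to \citet{BK20}. Optimization by polynomial reweighting appears in \citet{Las11}. Pairing unbiased estimates of Chebyshev polynomials with moment-matching lower bounds is an established method in functional estimation; see \citet{WY19}. Our statistical query bound follows the hidden-direction approach of \citet{DKS17}.

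\section{Preliminaries}\label{sec:model}

A document is generated by drawing a probability vector $w\in\R^k$, $k\ge2$, from an unknown distribution, and then paragraphs $x^1,\dots,x^N\in\R^n$. Documents are i.i.d., but the paragraphs of a document need not be. We write $\E_s$ and $\Var_s$ for mean and variance given $w,x^1,\dots,x^{s-1}$. Unmarked norms are Euclidean or spectral, and $B_r$ is the ball of radius $r$ about the origin.

There is an unknown subspace $U\subseteq\R^n$, with orthogonal projection $\Pi$, and an unknown matrix $A=(a_1,\dots,a_k)$ whose columns are linearly independent and lie in $U$. We assume the following.
\begin{enumerate}
\item[(A1)] \emph{The paragraphs agree on average:} $\E_s[\Pi x^s]=Aw$ for every $s$.
\item[(A2)] \emph{The noise level is $\kappa\ge1$:} there is a known cube or ball $\K$, centered at the origin, such that $\Var_s(u\cdot x^s)\le\kappa^2$ for all $u\in\K\cap U$, and every $c\in[-1,1]^k$ equals $A^\top u$ for some $u\in\K\cap U$.
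\item[(A3)] \emph{Some documents are nearly pure:} $\Pr[w_i\ge1-\eps]\ge\xi$ for every $i$.
\item[(A4)] \emph{Other features drift:} the matrix $D=\E[x^1(x^2-x^3)^\top]$ satisfies $\|Dz\|\ge\|z\|/R$ for all $z\in U^\perp$.
\item[(A5)] \emph{Scale:} $\E_s\|x^s\|^2\le R^2$, the singular values of $A$ lie in $[1/R,R]$, and $B_{1/R}\subseteq\K\subseteq B_R$.
\end{enumerate}
Assumption (A1) relaxes the exact agreement between views required by \citet{BH16}. Assumption (A2) says that someone who knows the model can estimate any bounded combination of topic weights from one paragraph, with variance $\kappa^2$. Assumption (A4) says that outside $U$ the first paragraph relates differently to the second than to the third. It takes the place of their richness condition, because under unknown noise a mere difference between paragraphs no longer marks a direction as irrelevant. We use it only to find $U$, and it is vacuous when $U=\R^n$.

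The learner knows $k,\eps,\xi,\kappa,R$ and $\K$, and running time counts arithmetic operations. The learner outputs a matrix $\hat V$ with rows $\hat v_1,\dots,\hat v_k$. We say that $\hat V$ has \emph{accuracy} $\eps'$ if, after a permutation of its rows,
\[
\|\hat V(Aw+z)-w\|_1\le\eps'\qquad\text{for all probability vectors $w$ and all } z\in U^\perp\cap B_R .
\]
The conditional mean of every paragraph has the form $Aw+z$, so such a $\hat V$ predicts the whole mixture with bias at most $\eps'$. Throughout, we write
\[
\ell=\ln(1/\xi),\qquad t=\ell/\sqrt{\eps},\qquad \Psi=\ell+t\ln\!\big(1+(\kappa^2t/N)^{1/3}\big).
\]
Note that $\xi\le1/k\le1/2$ whenever $\eps<1/2$.

\subsection*{Standard Topic Modeling as a Special Case}
In the standard model each $a_i$ is a distribution over $n$ words, and the words of a document are i.i.d.\ from $Aw$. Let $x^s$ be the indicator vector of the $s$th word. Then (A1) and (A4) hold with $U=\R^n$. Let $\kappa$ be the \emph{$\ell_1$ condition number} of $A$, the least number with $\|y\|_1\le\kappa\|Ay\|_1$ for all $y$. This is the inverse of the independence coefficient of \citet{KS08}. By linear programming duality, (A2) holds with $\K=[-\kappa,\kappa]^n$. Finally, (A5) holds with $R=\kappa\sqrt n$. A bounded $\kappa$ is compatible with every word having positive probability under every topic.

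\section{An Easier Case with an Optimization Oracle}\label{sec:oracle}

We first set the documents aside, and suppose that we can approximately optimize linear functions over the simplex of topics.

\medskip\noindent\textbf{The Setting:}~
In this section $A$ is a $k\times k$ matrix with singular values in $[1/R,R]$, and $\Delta$ is the convex hull of its columns. For a point $b$ and a linear function $f$, define the dual pair of norms
\[
\|b\|_\Delta=\|A^{-1}b\|_1,\qquad |f|=\max_j|f\cdot a_j| .
\]
The algorithm knows neither norm. Distances between points in this section are measured in $\|\cdot\|_\Delta$. An \emph{$\alpha$-oracle} answers a query $f$ with a point $b$ within distance $\alpha$ of $\Delta$, such that
\[
f\cdot b\ge\max_j f\cdot a_j-\alpha|f| .
\]
We call $f\cdot b$ the \emph{value} of the answer. The answers may be adversarial. We assume $\alpha\le10^{-5}$ and put $\eta=110\alpha$.

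It matters that the error is measured in the geometry of $\Delta$. For polytopes with Euclidean error, \citet{BKK23} show that deterministic polynomial-time algorithms need an error that vanishes with the dimension.

\medskip\noindent\textbf{Algorithm and Analysis:}~
For a nonempty $J\subseteq[k]$, let $\Delta_J$ be the convex hull of $\{a_j:j\in J\}$. Call $b_1,\dots,b_s$ a \emph{disjoint family} if there are pairwise disjoint nonempty sets $J_1,\dots,J_s$ such that each $b_i$ is within distance $\eta$ of $\Delta_{J_i}$. The points of a disjoint family may be far from all vertices. When $s=k$, however, each $J_i$ must be a singleton. So it suffices to enlarge a disjoint family by one point, which Algorithm~\ref{alg:oracle} does in each round.

\begin{algorithm}[ht]
\caption{\textsc{Learning a Simplex by Splitting Faces}}\label{alg:oracle}
For $s=0,1,\dots,k-1$, given the current points $b_1,\dots,b_s$:
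\begin{enumerate}
\item Find $u_1,\dots,u_s$ with $u_i\cdot b_i\ge0.99$, $|u_i|\le1.01$, and $|u_i+u_{i'}|\le1.01$ for $i\ne i'$.
\item Take any $f\ne0$ orthogonal to $b_1,\dots,b_s$. Query $f$ and $-f$. Keep the sign whose answer has the larger value, and rescale $f$ to make this value $1$.
\item Replace each $b_i$ by the answer to $u_i-f/4$, and let $b_{s+1}$ be the answer to $f$.
\end{enumerate}
\textbf{Output:} $b_1,\dots,b_k$.
\end{algorithm}

The first lemma places every answer near a face. Its bound does not depend on how the query was obtained, which is why errors do not accumulate.

\begin{lemma}\label{lem:face}
Let $|g|\le1.3$ and $J(g)=\{j: g\cdot a_j>\max_{j'}g\cdot a_{j'}-0.05\}$. Every answer to $g$ is within distance $\eta$ of $\Delta_{J(g)}$.
\end{lemma}
\begin{proof}
The answer is within distance $\alpha$ of $Ap$ for some probability vector $p$, and $g\cdot Ap\ge\max_jg\cdot a_j-2.6\alpha$. So $p$ has mass at most $52\alpha$ outside $J(g)$. Moving this mass into $J(g)$ gives a total distance of at most $\alpha+104\alpha$.
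\end{proof}

\begin{lemma}\label{lem:functionals}
If $b_1,\dots,b_s$ is a disjoint family, then Step 1 can be carried out with $\poly(k,\log R)$ queries and operations.
\end{lemma}
\begin{proof}
Define $u_i^*$ by $u_i^*\cdot a_j=1$ for $j\in J_i$ and $u_i^*\cdot a_j=0$ otherwise. Let $\mathcal T$ be the set of tuples with $|u_i-u_i^*|\le0.001$ for all $i$. It contains a Euclidean ball of radius $0.001/R$ and lies within distance $2kR$ of the origin.

Run the ellipsoid method \citep{GLS88} with the following test of a candidate tuple. First check that $u_i\cdot b_i\ge0.99$ for all $i$. Then query every function $\pm u_i$ and $\pm(u_i+u_{i'})$ with $i\ne i'$, and check that each answer has value at most $1.005$.

A failed check is a linear inequality violated by the candidate, with the relevant point held fixed. Every tuple in $\mathcal T$ satisfies this inequality. Indeed, such a tuple has $u_i\cdot b_i\ge0.999-1.001\eta\ge0.99$, its tested functions have norm at most $1.002$, and every answer has $\|b\|_\Delta\le1+\alpha$. Hence some candidate passes within $O(k^4\log(kR))$ iterations. For that candidate, each tested function $g$ satisfies $(1-\alpha)|g|\le1.005$, so $|g|\le1.01$.
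\end{proof}

Next we show that the new faces are disjoint. The function $f$ vanishes at $b_i$, so among the vertices where $u_i$ is large there are some where $f$ is not large. The query $u_i-f/4$ selects these, and leaves the vertices where $f$ is large to the new point.

\begin{lemma}\label{lem:split}
If $b_1,\dots,b_s$ is a disjoint family and $s<k$, then Step 3 produces a disjoint family of size $s+1$.
\end{lemma}
\begin{proof}
After Step 2 we have $(1-\alpha)|f|\le1\le\max_jf\cdot a_j+\alpha|f|$. Thus $|f|\le1.01$, and $f\cdot a_j>0.94$ for $j\in J(f)$.

Let $g_i=u_i-f/4$. Then $|g_i|\le1.3$ and $g_i\cdot b_i=u_i\cdot b_i\ge0.99$, so $\max_jg_i\cdot a_j\ge0.99-1.3\eta\ge0.98$. Every $j\in J(g_i)$ therefore has $g_i\cdot a_j>0.93$, which implies
\[
f\cdot a_j<4(1.01-0.93)=0.32\qquad\text{and}\qquad u_i\cdot a_j>0.93-1.01/4>0.67 .
\]
The first inequality shows that $J(g_i)$ is disjoint from $J(f)$. The second, together with $|u_i+u_{i'}|\le1.01$, shows that $J(g_i)$ is disjoint from $J(g_{i'})$ for $i'\ne i$. Now apply Lemma~\ref{lem:face}.
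\end{proof}

Induction on $s$ gives the result of this section.

\begin{theorem}[Oracle]\label{thm:oracle}
Given an $\alpha$-oracle with $\alpha\le10^{-5}$, Algorithm~\ref{alg:oracle} uses $\poly(k,\log R)$ queries and operations. After a permutation, its output satisfies $\|b_i-a_i\|_\Delta\le110\alpha$ for all $i$.
\end{theorem}

\section{Removing the Oracle}\label{sec:main}

We now build an oracle from short documents.

\medskip\noindent\textbf{The Setting:}~
We assume (A1)--(A5), with $N\ge10t$ and $\eps$ below a small absolute constant. By (A5) we may assume $\kappa\le R^2$. We may also discard all paragraphs after the first $\lceil10\kappa^2t^4\rceil$, since this increases $\Psi$ by at most $1$. Call a quantity \emph{moderate} if it is at most $(kRe^{\Psi}/(\eps\delta))^{O(1)}$, where $\delta$ is the failure probability. Then $\kappa$, $t$, $N$ and $1/\xi$ are moderate. We use a precision $\tau$ whose inverse is a sufficiently large moderate quantity.

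\medskip\noindent\textbf{Algorithm and Results:}~
Let $d=\lceil8t\rceil\le N-1$. Let $T$ be the Chebyshev polynomial of degree $d$, and define the polynomial
\[
q(\zeta)=\frac{T(\zeta)-1}{\zeta-1},
\]
which is nonnegative for $\zeta\ge-1$. For a polynomial $F(\zeta)=\sum_{j\le d}F_j\zeta^j$, define
\[
\hat F(\zeta_1,\dots,\zeta_{N-1})=\sum_{j\le d}F_j\binom{N-1}{j}^{-1}e_j(\zeta_1,\dots,\zeta_{N-1}),
\]
where $e_j$ is the $j$th elementary symmetric polynomial. If the $\zeta_s$ are noisy measurements of $\zeta$, then $\hat F$ estimates $F(\zeta)$. Algorithm~\ref{alg:main} uses $\hat q$, computed from the first $N-1$ paragraphs, as a weight for the last paragraph. These weights can be negative, but their conditional means are, up to a negligible bias, nonnegative.

\begin{algorithm}[ht]
\caption{\textsc{Learning Topic Predictors from Short Documents}}\label{alg:main}
Every average is taken over a moderate number of fresh documents.\\
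\textbf{Phase 1:}
\begin{enumerate}
\item Average $x^1(x^2-x^3)^\top$. Let $\hat\Pi$ project onto the right singular vectors whose singular values are at most $1/(2R)$.
\item Average $\hat\Pi x^1(\hat\Pi x^2)^\top$. Let $S\in\R^{n\times k}$ consist of the top $k$ right singular vectors.
\end{enumerate}
\textbf{Reweighting, for a query $f\in\R^k$:}
\begin{enumerate}\setcounter{enumi}{2}
\item Find a \emph{lift} of $f$: a vector $u\in\K$ with $\|(I-\hat\Pi)u\|\le2\tau R$ and $\|S^\top u-f\|\le4\tau R^3$.
\item For $\lambda=1,1-\eps,1-2\eps,\dots$, set $\zeta_s=1+(u\cdot x^s-\lambda)/2$ and average $\hat T$. Stop at the first $\lambda$ for which the average is at least $2$.
\item For this $\lambda$, return the average of $\hat q\,S^\top x^N$ divided by the average of $\hat q$.
\end{enumerate}
\textbf{Phase 2:}
\begin{enumerate}\setcounter{enumi}{5}
\item Run Algorithm~\ref{alg:oracle}, answering queries by Steps 3--5 with the rescaling of Section~\ref{sec:reweight}. Let $f_1,\dots,f_k$ be the rows of $(b_1,\dots,b_k)^{-1}$.
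\end{enumerate}
\textbf{Output:} For each $i$, let $\hat v_i$ be twice a lift of $f_i/2$.
\end{algorithm}

\begin{theorem}[Main]\label{thm:main}
There are absolute constants $\eps_0,C>0$ with the following property. Suppose that (A1)--(A5) hold, $\eps\le\eps_0$ and $N\ge10t$. Given
\[
m=\Big(\frac{kR}{\eps\delta}\Big)^{C}e^{C\Psi}
\]
unlabeled documents, Algorithm~\ref{alg:main} runs in time $\poly(m,n)$. With probability $1-\delta$, it returns a predictor of accuracy $C\eps$ with $\Var_s(\hat v_i\cdot x^s)\le9\kappa^2$ for all $i$ and $s$.
\end{theorem}

The two ends of this trade-off are of particular interest. At the shortest length, $N=\lceil10t\rceil$, we have $e^{\Psi}=(1/\xi)^{O(\ln(2\kappa)/\sqrt\eps)}$. For fixed $\kappa$ and $\eps$, and $\xi\ge1/\poly(k)$, this means polynomial time with $O(\log k)$ paragraphs. Once $N\ge\kappa^2\ell/\eps^2$ we have $\Psi\le2\ell$, and the algorithm is polynomial in all parameters. In either case, the sample size depends on the dimension only through $R$.

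The proof rests on three lemmas, proved in Sections~\ref{sec:phase1}--\ref{sec:reweight}. Let $P$ be the projection onto the column span of $A$, let $\hat P=SS^\top$, and let $\tilde A=S^\top A$.

\begin{lemma}[Phase 1]\label{lem:phase1}
With a moderate number of documents, and with probability $1-\delta/2$, we have $\|\hat\Pi-\Pi\|\le\tau$ and $\|\hat P-P\|\le\tau$.
\end{lemma}

We condition on this event. Since $\|\tilde Ay\|=\|\hat PAy\|$, the singular values of $\tilde A$ then lie in $[1/(2R),R]$.

\begin{lemma}[Lifting]\label{lem:lift}
If $c=\tilde A^\top f\in[-1,1]^k$, then a lift $u$ of $f$ can be found in polynomial time. Every lift satisfies $\Var_s(u\cdot x^s)\le(3\kappa/2)^2$, and $|u\cdot(Aw+z)-c\cdot w|\le8\tau R^4$ for all probability vectors $w$ and all $z\in U^\perp\cap B_R$.
\end{lemma}

\begin{lemma}[Reweighting]\label{lem:reweight}
With a moderate number of documents, and with probability $1-\delta/2$, any moderate number of adaptive queries can be answered as by a $25\eps$-oracle for the simplex spanned by the columns of $\tilde A$.
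\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:oracle} with $\alpha=25\eps$, and let $B=(b_1,\dots,b_k)$. After a permutation, $\tilde A^{-1}B$ is within $\eta=2750\eps$ of the identity in the $\ell_1\to\ell_1$ operator norm. Hence $B^{-1}\tilde A$ is within $2\eta$ of the identity. In particular its entries lie in $[-2,2]$, so Lemma~\ref{lem:lift} applies to each $f_i/2$. It gives the variance bound, and
\[
\|\hat V(Aw+z)-w\|_1\le\|B^{-1}\tilde Aw-w\|_1+16k\tau R^4\le2\eta+\eps.\qedhere
\]
\end{proof}

The algorithm also recovers the topics themselves. The vector $Sb_i$ equals $\hat PAy$ for some $y$ within $\ell_1$ distance $\eta$ of the $i$th unit vector. In the standard model this gives $\|Sb_i-a_i\|_1=O(\eps)$ for every $i$.

\subsection{Proof of Lemma~\ref{lem:phase1} --- Phase 1}\label{sec:phase1}

We use a standard perturbation bound. Suppose that $M$ has a kernel of dimension $r$, its nonzero singular values are at least $g$, and $\|\hat M-M\|\le\gamma<g/2$. Then $r$ singular values of $\hat M$ are at most $\gamma$, and the others exceed $g/2$. A unit vector $y$ in the span of the corresponding $r$ right singular vectors has $\|My\|\le2\gamma$, so it is within $2\gamma/g$ of $\ker M$. The two subspaces have the same dimension, so their projections differ by at most $2\gamma/g$.

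By (A1), $Du=0$ for $u\in U$. With (A4), this shows that $\ker D=U$ and that we may take $g=1/R$ in Step 1.

For Step 2, (A1) gives $\E[\Pi x^1(\Pi x^2)^\top]=A\,\E[ww^\top]A^\top$. A unit vector $c\in\R^k$ has a largest coordinate with $|c_i|\ge1/\sqrt k$, and $|c\cdot w|\ge(1-2\eps)|c_i|$ when $w_i\ge1-\eps$. So $\E[ww^\top]\succeq\frac{\xi}{4k}I$, and we may take $g=\xi/(4kR^2)$. Replacing $\Pi$ by $\hat\Pi$ changes the matrix by at most $2R^2\|\hat\Pi-\Pi\|$.

By (A5), the matrices being averaged have expected squared Frobenius norm at most $4R^4$. Chebyshev's inequality now gives the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:lift} --- Lifting}

By (A2) there is $u^*\in\K\cap U$ with $A^\top u^*=c$. It satisfies $\|(I-\hat\Pi)u^*\|\le\tau R$. Moreover, $\tilde A^\top(S^\top u^*-f)=A^\top(\hat P-P)u^*$, so $\|S^\top u^*-f\|\le2\tau R^3$. Every point of $(1-\tau/2)u^*+(\tau/2)\K$ lies in $\K$ and is within $\tau R$ of $u^*$, and hence is a lift. The convex set of lifts thus contains a ball of radius $\tau/(2R)$, and the ellipsoid method finds a lift.

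Now let $u$ be any lift. Then
\[
\|A^\top u-c\|=\|A^\top(P-\hat P)u+\tilde A^\top(S^\top u-f)\|\le5\tau R^4,\qquad\|(I-\Pi)u\|\le3\tau R .
\]
These give the bound on $u\cdot(Aw+z)$. Since $B_{1/R}\subseteq\K$, we also have $\Pi u\in(1+3\tau R^2)\K$. The conditional standard deviation of $u\cdot x^s$ is therefore at most $(1+3\tau R^2)\kappa+3\tau R^2\le3\kappa/2$. \qed

\subsection{Proof of Lemma~\ref{lem:reweight} --- Reweighting}\label{sec:reweight}

We first treat a query with $c=\tilde A^\top f\in[-1,1]^k$, and remove this restriction at the end. Let $c^*=\max_ic_i$. For a threshold $\lambda\in[c^*-4\eps,1]$, define the latent variable
\[
\zeta=1+(c\cdot w-\lambda)/2\in[0,1+2\eps].
\]
By Lemma~\ref{lem:lift}, the errors $X_s=\zeta_s-\zeta$ satisfy $|\E_sX_s|\le\beta:=4\tau R^4$ and $\Var_sX_s\le(3\kappa/4)^2$. We take $\tau$ small enough that $\beta\sqrt N\le1/4$. The next claim controls $\hat F$ without any independence between paragraphs.

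\begin{claim}\label{claim:martingale}
For a polynomial $F$ of degree at most $d$, let $W_F=\sum_{j\le d}\frac{|F^{(j)}(\zeta)|}{j!}\,\kappa^j\binom{N-1}{j}^{-1/2}$. Then $\E[\hat F^2\mid w]\le W_F^2$ and $\big|\E[\hat F\mid w]-F(\zeta)\big|\le\beta\sqrt N\,W_F$.
\end{claim}
\begin{proof}
Fix $w$. A symmetric polynomial that is affine in each variable is determined by its values on the diagonal. Hence
\begin{equation}\label{eq:taylor}
\hat F=\sum_{j\le d}\frac{F^{(j)}(\zeta)}{j!}\binom{N-1}{j}^{-1}e_j(X_1,\dots,X_{N-1}).
\end{equation}
Write $E_{j,r}=e_j(X_1,\dots,X_r)$, so that $E_{0,r}=1$ and $E_{j,r}=\sum_{s\le r}X_sE_{j-1,s-1}$. Split $X_s$ into $X_s-\E_sX_s$ and $\E_sX_s$. The first parts contribute orthogonal terms to this sum, and we bound the second parts by Cauchy--Schwarz. This gives
\[
\|E_{j,r}\|_{L^2}\le\Big(\frac{3\kappa}4+\beta\sqrt N\Big)\Big(\sum_{s\le r}\|E_{j-1,s-1}\|_{L^2}^2\Big)^{1/2}.
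\]
The first factor is at most $\kappa$, and $\sum_{s\le r}\binom{s-1}{j-1}=\binom rj$. By induction, $\|E_{j,r}\|_{L^2}^2\le\kappa^{2j}\binom rj$. Only the second parts contribute to the mean, so $|\E E_{j,r}|\le\beta\sqrt N\kappa^{j-1}\binom rj^{1/2}$ for $j\ge1$. Substituting both bounds in \eqref{eq:taylor} proves the claim.
\end{proof}

The next claim is where $\Psi$ arises. Its proof is in Appendix~\ref{app:chebyshev}.

\begin{claim}\label{claim:chebyshev}
For $F\in\{T,q\}$ and $\zeta\in[0,1+2\eps]$, we have $W_F\le d^3e^{O(\Psi)}$.
\end{claim}

Thus $\hat T$ and $\hat q$ have moderate second moments, and their biases are at most $\tau$ times a moderate quantity that does not depend on $\tau$. The same holds for $\hat q\,S^\top x^N$ as an estimate of $q(\zeta)\tilde Aw$. Indeed, $\hat q$ depends only on the earlier paragraphs, $\E_N\|x^N\|^2\le R^2$, and $\|\E_N[S^\top x^N]-\tilde Aw\|\le\|\hat P(I-\Pi)\|R\le\tau R$. By Chebyshev's inequality and a union bound, we may therefore assume that, at all thresholds in $[c^*-4\eps,1]$, the averages are within $\gamma=\eps/(8R^2\sqrt k)$ of $\E T(\zeta)$, $\E q(\zeta)$ and $\E[q(\zeta)\tilde Aw]$, respectively.

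We next show that Step 4 stops within this range. Consider the first threshold with $\lambda\le c^*-3\eps$; it exceeds $c^*-4\eps$. By (A3), with probability at least $\xi$ we have $c\cdot w\ge c^*-2\eps$, and hence $\zeta\ge1+\eps/2$. Also,
\[
T(1+\eps/2)\ge\tfrac12(1+\sqrt\eps)^d\ge\tfrac12e^{4\ell}\ge4/\xi .
\]
Since $T\ge-1$ on $[0,\infty)$ and $T$ increases on $[1,\infty)$, we get $\E T(\zeta)\ge3$. So Step 4 stops at this threshold or earlier.

At the threshold where it stops,
\[
\E[(\zeta-1)q(\zeta)]=\E T(\zeta)-1\ge\tfrac12 .
\]
As $q(\zeta)\ge0$ and $\zeta-1\le2\eps$, this implies $\E q(\zeta)\ge1$. It also implies that the probability vector $\bar w=\E[q(\zeta)w]/\E q(\zeta)$ satisfies $c\cdot\bar w\ge\lambda\ge c^*-4\eps$. The point $b$ returned in Step 5 has $\|b-\tilde A\bar w\|\le4\gamma R$. Therefore
\begin{equation}\label{eq:additive}
\|\tilde A^{-1}b-\bar w\|_1\le\eps\qquad\text{and}\qquad f\cdot b\ge c^*-5\eps .
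\end{equation}

Finally, consider an arbitrary query $f\ne0$. (A zero query may be replaced by any other.) Rescale it to have Euclidean norm $1/R$, so that $1/(2R^2\sqrt k)\le\|c\|_\infty\le1$. Run Steps 3--5 on both $f$ and $-f$. If both values are below $1/4$, then \eqref{eq:additive} gives $\|c\|_\infty<1/2$, and we double $f$ and repeat. After $O(\log(kR))$ doublings some value is at least $1/4$, and then $\|c\|_\infty\ge1/5$. At this scale, the additive error $5\eps$ in \eqref{eq:additive} is at most $25\eps\|c\|_\infty$, as required. \qed

\section{Lower Bounds, Extensions, and Open Problems}

\subsection{Document Length and Sample Complexity}

The bounds of Theorem~\ref{thm:main} are tight already for the standard model, even if the nearly pure documents are exactly pure. Replacing $\eps$ by $C\eps$ changes $t$ and $\Psi$ only by constant factors, so the following theorem applies to the accuracy achieved there.

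\begin{theorem}\label{thm:lower}
Let $k\ge2$, $\kappa\ge2$, $\xi\le1/(2k)$ and $\eps\le1/10$. Consider standard topic models on $k$ words with $\ell_1$ condition number at most $\kappa$ and $\Pr[w_i=1]\ge\xi$ for all $i$. Any learner that achieves accuracy $\eps$ with probability $2/3$ on all these models needs $N>t/5$, and needs at least $\frac16e^{c\Psi}$ documents, where $c>0$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $a(\theta)$ give probabilities $(1\pm\theta/\kappa)/2$ to the first two words. In Model 0 the first two topics are $a(-1)$ and $a(1)$. In Model 1 they are $a(-1)$ and $a(1+3\eps)$. Each other topic consists of a single word of its own. An affine function of $\theta$ that is bounded by $1$ on $[-1,1]$ is bounded by $\kappa$ at $\theta=\pm\kappa$, that is, on the two words. So both models have condition number at most $\kappa$.

The point $a(1)$ is pure in Model 0. In Model 1 its weight vector is at $\ell_1$ distance at least $6\eps/(2+3\eps)>2\eps$ from every pure one. Hence no predictor has accuracy $\eps$ in both models.

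Fix $h\in[\eps,1]$, let $r=\lfloor t\sqrt h/5\rfloor$, and let $T_r$ be the Chebyshev polynomial of degree $r$. Lagrange interpolation at the Chebyshev extrema of $[1-2h,1]$ gives a signed measure $\nu=\nu^+-\nu^-$ on that interval with $\int F\,d\nu=F(1+3\eps)$ for all polynomials $F$ of degree at most $r$. Its total variation is
\[
\|\nu\|=T_r(1+3\eps/h)\le e^{r\sqrt{6\eps/h}}\le\xi^{-1/2}.
\]
We specify the two priors as distributions of $Aw$. Both put mass $\xi$ on each topic of Model 0. Model 0 adds the measure $\xi\nu^+$ on the points $a(\theta)$. Model 1 adds $\xi\nu^-$, and mass $\xi$ at $a(1+3\eps)$. The two totals are equal, and at most $k\xi+\sqrt\xi\le1$. The remaining mass goes to $a(-1)$. The two distributions of documents then differ by
\begin{equation}\label{eq:difference}
\xi\Big(a(1+3\eps)^{\otimes N}-\int a(\theta)^{\otimes N}d\nu(\theta)\Big).
\end{equation}
If $N\le t/5$, take $h=1$. Then $r\ge N$ and \eqref{eq:difference} vanishes, which proves the first assertion.

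For the second, write $a(\theta)=a(1)\,(1+(\theta-1)G)$, where $G$ is a function on the two words. Under $a(1)$ it has mean zero and variance $1/(\kappa^2-1)\le2/\kappa^2$. The density of $a(\theta)^{\otimes N}$ with respect to $a(1)^{\otimes N}$ is $\sum_j(\theta-1)^je_j(G(x^1),\dots,G(x^N))$. The terms with $j\le r$ cancel in \eqref{eq:difference}. Put $y=\kappa^2t/N$. For $j>r$ and $|\theta-1|\le3h$, the $j$th term has $L^2$ norm at most
\[
(3h)^j\binom Nj^{1/2}\Big(\frac2{\kappa^2}\Big)^{j/2}\le\Big(\frac{18e\,h^2N}{\kappa^2j}\Big)^{j/2}\le\rho^j,\qquad\text{where }\rho^2=\frac{250h^{3/2}}{y}.
\]
Choose $h=\min\{1,(y/1000)^{2/3}\}$, so that $\rho^2=250/\max\{y,1000\}\le1/4$. If $h\ge\eps$, the total variation distance between the two distributions of a document is at most $2\sqrt\xi\,\rho^{t\sqrt h/5}\le2e^{-c\Psi}$. If $h<\eps$, then $ty^{1/3}\le10\ell$ and $\Psi\le11\ell$. In this case we take $\nu$ to be a unit mass at $1$ instead, and the distance is at most $\xi\le e^{-\Psi/11}$. A successful learner distinguishes the two models, so the number of documents times this distance is at least $1/3$.
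\end{proof}

\subsection{Separating One Topic at a Time}

Assumption (A2) asks for a low-variance estimate of every bounded combination of topic weights. It is natural to ask for this only of the individual weights. Call a standard model \emph{$\kappa_0$-separated} if there are $v_1,\dots,v_k\in[-\kappa_0,\kappa_0]^n$ with $v_i\cdot a_i=1$ and $v_i\cdot a_j=0$ for $j\ne i$. Equivalently, every topic is at $\ell_1$ distance at least $1/\kappa_0$ from the span of the others. This is the condition that \citet{AGK16} use for inference when the topics are known. For learning, it is enough statistically, but the next theorem gives evidence that it is not enough computationally.

A \emph{statistical query} algorithm \citep{Kea98} accesses the data by requesting expectations of $[-1,1]$-valued functions of a document. Each is answered within an additive tolerance.

\begin{theorem}\label{thm:sq}
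Fix a sufficiently small $\eps>0$, and let $\kappa_0=32/\eps$. Consider $\kappa_0$-separated standard models that satisfy (A3) with $\xi=1/(2k)$.
\begin{enumerate}
\item[(a)] If running time is unrestricted, they can be learned to accuracy $O(\eps)$ from $\poly(n)$ documents of length $O(\log k)$.
\item[(b)] Let $k$ be odd and sufficiently large, $n=k+1$, and $\ln k\le N\le k^{1/10}$. Let $Q=k^{\ln k/(200\ln N)}$. No statistical query algorithm with at most $Q$ queries of tolerance $1/Q$ achieves accuracy $1/10$ with probability $2/3$ on all these models.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sq}. It hides one topic by slightly adjusting the frequencies of documents that mix a few of the other topics, so that all low-degree traces of the hidden topic cancel.

A $\kappa_0$-separated model has $\kappa\le k\kappa_0$. So Theorem~\ref{thm:main} learns the models in (b) in time $k^{O(\log k)}$ at logarithmic length, which matches the lower bound up to a factor $\log\log k$ in the exponent. It learns them in polynomial time at length $O(k^2\log k)$, and (b) shows that length $k^{\Omega(1)}$ is necessary for efficient statistical query algorithms.

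\subsection{Gaussian Noise in Every Document}

\citet[Section 5.2]{BH16} isolate the following form of their question. We observe $\hat x=Aw+\mathcal N(0,\sigma^2I_n)$, where $w$ has an unknown distribution. In which regimes can the $a_i$ be learned? Our results give the exponent at every noise level. Let $v_i$ be the rows of the pseudoinverse $A^+$, let $\bar\sigma$ be a known upper bound on $\sigma\max_{c\in[-1,1]^k}\|\sum_ic_iv_i\|$, and put $\Psi_{\bar\sigma}=\ell+t\ln(1+(\bar\sigma^2t)^{1/3})$.

\begin{corollary}
Under (A3) with $\eps\le\eps_0$, every $a_i$ can be recovered within distance $O(\eps\max_j\|a_j\|)$, with probability $0.9$. The time and sample size are $e^{O(\Psi_{\bar\sigma})}$ times a polynomial in $n$, $1/\eps$, $\sigma$, $\bar\sigma/\sigma$ and $\|A\|+\|A^+\|$. Conversely, for $\xi\le1/4$, recovery within distance $\eps$ requires $\frac16e^{c\Psi_{\bar\sigma}}$ samples, even for two topics of norm at most $2$.
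\end{corollary}
\begin{proof}
Let $N=\lceil10t^4\rceil$. Draw i.i.d.\ vectors $g_1,\dots,g_N\sim\mathcal N(0,N\sigma^2I)$ with average $\bar g$, and set $x^s=\hat x+g_s-\bar g$. Given $w$, these are i.i.d.\ $\mathcal N(Aw,N\sigma^2I)$. Apply Theorem~\ref{thm:main} and the remark following its proof, with $U=\R^n$, $\K=B_{\bar\sigma/\sigma}$ and $\kappa^2=\max\{1,N\bar\sigma^2\}$. Here $\Psi\le\Psi_{\bar\sigma}+1$.

For the converse, repeat the proof of Theorem~\ref{thm:lower} with $a(\theta)=(\theta,1)\in\R^2$, for which we may take $\bar\sigma=\sigma$. The $j$th term in the Hermite expansion of the likelihood ratio has norm $|\theta-1|^j/(\sigma^j\sqrt{j!})$. So the same estimates hold with $y=\sigma^2t$.
\end{proof}

For fixed $\bar\sigma$ and $\xi$, the exponent is $\Theta(\eps^{-1/2}\ln(1/\eps))$. For $\bar\sigma^2t\le1$, it is $\Theta(\ell+(\bar\sigma\ell^2/\eps)^{2/3})$. The first case corresponds to error of order $(\ln\ln m/\ln m)^2$ from $m$ samples. For comparison, in the related problem of uniform distributions on convex bodies, \citet{BKY18} obtained an upper bound of order $\ln\ln m/\sqrt{\ln m}$ and a lower bound close to $1/\ln^2m$.

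\subsection{Open Problems}

We have not optimized the constants, and the ellipsoid method makes our polynomials large. A practical version of Step 1 of Algorithm~\ref{alg:oracle} would be valuable. Our lower bound on length assumes $\kappa\ge2$, whereas two paragraphs suffice in the noise-free model of \citet{BH16}. We do not know how the optimal length interpolates between these cases as the variance of a paragraph tends to zero. Finally, Algorithm~\ref{alg:oracle} uses the linear independence of the topics. It is open whether a similar guarantee holds when there are more topics than dimensions.

\appendix

\section{Proof of Claim~\ref{claim:chebyshev} --- Variance of the Weights}\label{app:chebyshev}

We use two classical facts \citep{Riv90}: $|T^{(j)}|\le T^{(j)}(1)$ on $[-1,1]$, and $T^{(j)}(1)=\prod_{i=0}^{j-1}\frac{d^2-i^2}{2i+1}$. The second gives $0\le T^{(j)}(1)/j!\le(2d^2)^j/(2j)!$. Expand about $1$ and use $\binom{i+j}{j}\le\binom{2i+2j}{2j}$. For $\zeta\in[0,1+2\eps]$, we obtain
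\[
\frac{|T^{(j)}(\zeta)|}{j!}\le\sum_{i\ge0}\binom{i+j}{j}\frac{(2d^2)^{i+j}}{(2i+2j)!}(2\eps)^i\le\frac{(2d^2)^j}{(2j)!}\cosh(2d\sqrt\eps).
\]
Since $q(\zeta)=\int_0^1T'(1+v(\zeta-1))\,dv$, the quantity $|q^{(j)}(\zeta)|/j!$ is at most the maximum of $|T^{(j+1)}|/(j+1)!$ over the same interval. Thus, for $F\in\{T,q\}$,
\[
\frac{|F^{(j)}(\zeta)|}{j!}\le2d^2e^{2d\sqrt\eps}\,\frac{(2d^2)^j}{(2j)!}.
\]
Let $Y=4d(\kappa^2d/N)^{1/3}$. For $1\le j\le d$ we have $(2j)!\ge(2j/e)^{2j}$ and $\binom{N-1}{j}\ge(N/(2j))^j$. Hence
\[
\frac{(2d^2)^j}{(2j)!}\,\kappa^j\binom{N-1}{j}^{-1/2}\le\Big(\frac{e^4d^4\kappa^2}{2j^3N}\Big)^{j/2}\le\Big(\frac Yj\Big)^{3j/2}\le\Big(1+\frac Yd\Big)^{3d/2},
\]
where the last step uses that $(1+Y/j)^j$ increases with $j$. Summing over $j$ gives
\[
W_F\le2d^2(d+1)\,e^{2d\sqrt\eps}\,(1+Y/d)^{3d/2}.
\]
Finally, $d\le9t$, so $d\sqrt\eps\le9\ell$ and $d\ln(1+Y/d)=O\big(t\ln(1+(\kappa^2t/N)^{1/3})\big)$. \qed

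\section{Proof of Theorem~\ref{thm:sq} --- Separated Topics}\label{app:sq}

\subsection{Proof of Part (a)}

Let $r=\lceil6\kappa_0\eps^{-1}\ln(1/(\xi\eps))\rceil=O(\log k)$. For each $u$ in a grid of spacing $\eps/\kappa_0$ in $[-1,1]^n$, consider the mean of $Aw$ after reweighting by $(2+u\cdot Aw)^r$. It is the ratio of the expectations of $x^{r+1}\prod_{s\le r}(2+u\cdot x^s)$ and $\prod_{s\le r}(2+u\cdot x^s)$. The product lies in $[1,3^r]$, and the grid has $e^{O(n)}$ points. By Hoeffding's inequality, $\poly(n)$ documents estimate all these means to any fixed inverse-polynomial precision.

Take the grid point nearest to $v_i/\kappa_0$. Under its weights, a document with $w_i\ge1-\eps$ outweighs one with $w_i\le1-4\eps$ by a factor of at least $(1+\eps/(3\kappa_0))^r\ge1/(\xi\eps)$. So its mean has $w_i\ge1-5\eps$. Now run Phase 1 with $R=k\kappa_0\sqrt n$ and map the estimated means by $S^\top$. Maximizing over this list is an $O(\eps)$-oracle, and Phase 2 completes the proof.

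\subsection{Proof of Part (b)}

\noindent\textbf{The topics.}~
Write $k=2p+1$ and $\gamma=\eps/8$. The words are the pairs $(j,e)$ with $0\le j\le p$ and $e=\pm1$. Let $r$ be the distribution with $r(0,e)=1/4$, and $r(j,e)=1/(4p)$ for $j\ge1$. Let $\mu$ be uniform on the words with $j\ge1$. For $j\ge1$, put
\[
b_{j,e}=r+\gamma(\mathbf 1_{(j,e)}-\mu).
\]
The models are indexed by $\chi\in\{\pm1\}^p$. The hidden topic is $a_0=r+g$, where $g(0,e)=e/(2p)$ and $g(j,e)=e\chi_j/(8p)$ for $j\ge1$. The other $2p$ topics are
\[
a_{j,e}=\frac{b_{j,e}-\eps_{j,e}\,a_0}{1-\eps_{j,e}},\qquad\text{where }\ \eps_{j,e}=\frac{4\gamma(1+e\chi_j)}{1+4\gamma}\le\eps .
\]
These are distributions, because $b_{j,e}\ge(1-2\gamma)r$ and $r/2\le a_0\le3r/2$. So each $b_{j,e}$ is nearly pure in every model, although it does not depend on $\chi$.

For a distribution $x$ on words, let $\theta(x)=p\,(x(0,1)-x(0,-1))$, and define
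\begin{align*}
v_0(x)&=\frac{4\gamma+4\sum_{j\ge1,e}e\chi_j\,x(j,e)}{1+4\gamma},\\
v_{j,e}(x)&=\frac{1-\eps_{j,e}}{\gamma}\Big(x(j,e)-\frac1{4p}-\frac{e\chi_j\theta(x)}{8p}+\frac{\gamma(1-\theta(x))}{2p}\Big).
\end{align*}
Substitution gives $v_0(a_0)=1$, $v_0(b_{j,e})=\eps_{j,e}$ and $v_{j,e}(a_0)=0$. It also shows that $v_{j,e}(b_{j',e'})$ is $1-\eps_{j,e}$ if $(j',e')=(j,e)$, and $0$ otherwise. Hence these functions are dual to the topics. An affine function of a distribution is linear, with coefficients given by its values on single words. These values are at most $4/\gamma=\kappa_0$ in absolute value, so the model is $\kappa_0$-separated.

Let $g_0$ be the restriction of $g$ to the words $(0,\pm1)$, and let $b_0=r+\gamma g_0$. Neither depends on $\chi$. We have
\begin{equation}\label{eq:hidden}
g=\frac1\gamma(b_0-r)+\frac1{4p\gamma}\sum_{j=1}^p(b_{j,\chi_j}-r).
\end{equation}
The point $r$ is the average of all the $b_{j,e}$. So \eqref{eq:hidden} gives $b_0=r+\gamma(a_0-r)+\frac1{4p}\sum_j(b_{j,-\chi_j}-r)$. Thus $r$ and $b_0$ lie in the topic simplex of every model. Let $\pi$ be the distribution with mass $1/2$ on $b_0$ and $1/(4p)$ on each $b_{j,e}$. Then \eqref{eq:hidden} says that $g=\E_{b\sim\pi}[\rho_\chi(b)(b-r)]$ for a function with $|\rho_\chi|\le2/\gamma$.

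\medskip\noindent\textbf{The prior.}~
Markov's inequality for polynomials states that $|F'(0)|\le2N^2\max_{[0,1]}|F|$ when $\deg F\le N$. By duality, there is a signed measure $\nu$ on $[0,1]$ with $\|\nu\|\le2N^2$ and $\int F\,d\nu=F'(0)$ for all such $F$. Let $\omega$ be $0$ with probability $1/2$, and otherwise be drawn from $|\nu|/\|\nu\|$. Then there are functions with $|h_0|\le2$ and $|h_1|\le4N^2$ such that $\E[h_0(\omega)F(\omega)]=F(0)$ and $\E[h_1(\omega)F(\omega)]=F'(0)$.

Let $L=\lfloor\ln k/(5\ln N)\rfloor$, so that $\ln k/(10\ln N)\le L\le N$. Draw independent copies $b^{(1)},\dots,b^{(L)}$ of $b\sim\pi$ and $\omega_1,\dots,\omega_L$ of $\omega$. Define
\[
X=r+\sum_{l=1}^L\frac{\omega_l}L(b^{(l)}-r),\qquad Z_\chi=\sum_{i=0}^L\frac1{i!}\prod_{l\le i}L\rho_\chi(b^{(l)})h_1(\omega_l)\prod_{l>i}h_0(\omega_l).
\]
The point $X$ lies in every topic simplex, and its distribution does not depend on $\chi$. Let $F$ be a polynomial of degree at most $N$ in the word probabilities. Averaging first over the $\omega_l$ and then over the $b^{(l)}$ gives
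\begin{equation}\label{eq:cancel}
\E[Z_\chi F(X)]=\sum_{i=0}^L\frac1{i!}\,\frac{\partial^i}{\partial\lambda^i}F(r+\lambda g)\Big|_{\lambda=0}.
\end{equation}
In particular $\E Z_\chi=1$. For large $k$ we also have $|Z_\chi|\le3(8LN^2/\gamma)^L\le N^{4L}\le2p$.

In model $\chi$, the prior on $Aw$ puts mass $1/(4p)$ on each $b_{j,e}$ and on $a_0$. The rest of the prior is the distribution of $X$, weighted by $\frac12-\frac{Z_\chi}{4p}\ge0$. The total mass is $1$, and (A3) holds because $1/(4p)\ge\xi$.

\medskip\noindent\textbf{Queries reveal little.}~
Let $\mathcal D_\chi$ be the resulting distribution of documents. Let $\mathcal D$ come from the prior with mass $1/(4p)$ on each $b_{j,e}$ and half of the distribution of $X$; it does not depend on $\chi$. Put $G_\chi=g/r$, a function on words with mean zero under $r$. Applying \eqref{eq:cancel} to the probability of each document gives
\[
\mathcal D_\chi-\mathcal D=\frac1{4p}\,H_\chi\,r^{\otimes N},\qquad H_\chi=\sum_{i>L}e_i\big(G_\chi(x^1),\dots,G_\chi(x^N)\big).
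\]
In $L^2(r^{\otimes N})$ we have $\langle H_\chi,H_{\chi'}\rangle=\sum_{i>L}\binom Ni\varrho^i$, where $\varrho=\E_r[G_\chi G_{\chi'}]=\frac{\chi\cdot\chi'}{8p}+\frac2{p^2}$.

Let $\chi$ and $\chi'$ be independent and uniform. Khintchine's inequality gives $(\E\varrho^{2i})^{1/2}\le(i/p)^{i/2}$. Since $N^3\le\sqrt p$ for large $k$,
\[
\big(\E\langle H_\chi,H_{\chi'}\rangle^2\big)^{1/2}\le\sum_{i>L}(N^3/p)^{i/2}\le p^{-L/4}.
\]
The left side is the Hilbert--Schmidt norm of the operator $\E[H_\chi\otimes H_\chi]$, and so bounds its operator norm. Therefore every query $\phi$ satisfies $\E_\chi(\E_{\mathcal D_\chi}\phi-\E_{\mathcal D}\phi)^2\le p^{-L/4}$.

For large $k$ we have $Q\le p^{L/16}$. Fix the coins of the algorithm and answer all its queries according to $\mathcal D$. By Markov's inequality and a union bound, all the answers are valid for $\mathcal D_\chi$, except for a fraction $Q^3p^{-L/4}\le p^{-L/16}=o(1)$ of the strings $\chi$. The resulting output $\hat V$ does not depend on $\chi$.

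\medskip\noindent\textbf{One predictor fits few models.}~
Suppose that $\hat V$ has accuracy $1/10$ for both $\chi$ and $\chi'$. The vectors $\hat Vb_{j,e}$ are within $\ell_1$ distance $1/10+2\eps\le1/8$ of distinct coordinate vectors. Hence $\|\hat V\sum c_{j,e}b_{j,e}\|_1\ge\frac78\|c\|_1$ for all $c$. The images of the two hidden topics have $\ell_1$ norm at most $1.1$ each. By \eqref{eq:hidden}, the difference of these topics is $\frac1{4p\gamma}\sum_j(b_{j,\chi_j}-b_{j,\chi'_j})$. It follows that $\chi$ and $\chi'$ differ in at most $6\gamma p\le p/4$ positions. So a fixed $\hat V$ is accurate for at most an $e^{-p/8}$ fraction of the strings, and the algorithm succeeds with probability $o(1)$ over a uniform $\chi$. \qed

\end{document}
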